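# Sharp growth of the stability constant for fractional impulsive differential hemivariational inequalities with an application

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a fractional impulsive differential hemivariational inequality depends Lipschitz continuously on its data, but the available constant is exponential in the number $m$ of impulses. We determine its true size when the impulses do not increase distances. For order one it would be bounded independently of $m$. For order $\kappa\in(0,1)$ and equally spaced impulses, its logarithm is asymptotic to an explicit multiple of $m^{1-\kappa}$ for nonexpansive impulses, and of $m^{(1-\kappa)/(1+\kappa)}$ for firmly nonexpansive ones. Upper bounds of the same orders hold for arbitrary impulse times. Finally, we show that the second rate occurs in a dissipative frictional contact problem, where all amplification disappears if the memory, the impulses or the friction is removed.

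**Keywords:** Fractional differential hemivariational inequality; Nonexpansive impulse; Gronwall inequality; Sharp constant; Frictional contact.

**2020 AMS Subject Classification:** 34A08; 34A37; 47H09; 49J40; 74M10.

## 1. Introduction

Throughout, $Z_1$ is a real separable Hilbert space, $Z_2$ and $Y$ are reflexive separable Banach spaces, $Q=[0,T]$ and $0<\kappa<1$. Given times $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=T$, we study the fractional impulsive differential hemivariational inequality (FIDHVI) of Weng, Chen, Huang and O'Regan [1], with unknowns $z:Q\to Z_1$ and $y:Q\to Z_2$:

$$
\begin{cases}
{}^CD_0^\kappa z(t)=f(t,z(t),y(t)),& t\ne\tau_1,\dots,\tau_m,\\
z(\tau_j^+)-z(\tau_j^-)=\Theta_j(z(\tau_j^-)),& j=1,\dots,m,\\
z(0)=z_0,\\
\langle A(t,y(t)),x\rangle+J^\circ(t,Ny(t);Nx)\ge\langle g(t,z(t)),x\rangle,& (t,x)\in Q\times Z_2 .
\end{cases}
$$

The $j$-th impulse replaces $z$ by $R_jz$, where $R_j=I+\Theta_j$. Two cases are natural when $z$ is a surface traction, as in [1].

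(i) The maps $R_j$ are nonexpansive. This covers a reversal or rotation of the load.

(ii) The maps $R_j$ are firmly nonexpansive. This covers projection of the load onto a convex admissible set, and more generally resolvents of maximal monotone operators [2].

The convergence theorem of [1] comes from an estimate of the form

$$\sup_{t\in Q}\|\tilde z(t)-z(t)\|\le H\,\big(\|\tilde z_0-z_0\|+V\big),\tag{1.1}$$

where $V$ measures a perturbation of $\partial J$. (In [1], $\tilde z_0=z_0$.) We ask: **how large must $H$ be if no impulse increases distances?**

For $\kappa=1$ such impulses cost nothing. We show that memory makes them costly, by an amount that can be computed. Let $H_0$ and $H_1$ be the best constants in cases (i) and (ii). Let $L$ be the Lipschitz constant (3.1) of the equation obtained by eliminating $y$, and put $\beta=(1-\kappa)/(1+\kappa)$. For equally spaced impulses we prove that, as $m\to\infty$,

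$$\log H_0\sim\Lambda_0(m):=c_\kappa LT^\kappa m^{1-\kappa},\qquad c_\kappa=\frac{4(1-2^{1+\kappa})\zeta(-\kappa)}{\Gamma(1+\kappa)},\tag{1.2}$$

$$\log H_1\sim\Lambda_1(m):=\frac{1+\kappa}{2}(1-\kappa)^\beta(LT^\kappa)^{\frac2{1+\kappa}}\,m^\beta .\tag{1.3}$$

Here $\zeta$ is the Riemann zeta function. For $\kappa=1/2$ the two rates are $m^{1/2}$ and $m^{1/3}$. For arbitrary impulse times, $H_0$ stays bounded exactly when $\sum_j(\tau_{j+1}-\tau_j)^\kappa$ does.

Differential variational inequalities were studied systematically by Pang and Stewart [3]. Zeng, Liu and Migórski [4] treated fractional differential hemivariational inequalities, and impulses were added in [1]. The solution concept in [1] is the integral equation of Fečkan, Zhou and Wang [5], in which the memory is never reset. Webb [6] has recently objected to this reformulation of the Caputo equation. We use no equivalence between the two: as in [1, Definition 2.6], the integral equation is our definition.

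Continuous dependence for such equations is usually derived from impulsive Gronwall inequalities, such as [1, Lemma 2.5] or the one in [7]. This approach uses only the Lipschitz constants of the $\Theta_j$ and gives $\log H=O(m)$. It cannot do better for projections, because it does not distinguish them from $R_j=2I$. Sufficient conditions of Lyapunov type for stability appear in [8, 9], and prescribed periodic pulses in a linear equation are analysed in [10]. If the memory is reset, the estimates factor into contributions of single intervals; see [11] for sharp results of that kind. For the present problem we know of no earlier subexponential upper bound in cases (i) and (ii), and of no lower bound growing with $m$.

Several of our tools are classical: duality, the Marchaud formula [12], the representation of the kernel by exponentials [13], and a splitting of a Fourier multiplier in the manner of Stechkin [14]. Turning a vector at small cost by many projections is an idea from quantum measurement theory [15].

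Section 2 contains two inequalities for a fractional derivative and a duality formula. Section 3 proves the upper bounds. Section 4 proves their optimality and deduces a convergence result. Section 5 treats frictional contact.

## 2. Preliminaries

We write $\mathcal IC(Q;X)$ for the left-continuous functions $Q\to X$ that are continuous except at $\tau_1,\dots,\tau_m$, where they have right limits. The symbols $J^\circ$ and $\partial J$ denote Clarke's directional derivative and gradient. Unless stated otherwise, $C$ depends only on $\kappa$, $T$ and the constants $M_1,m_g,\mu$ of Section 3. For $r>0$ put

$$k(r)=\frac{r^{\kappa-1}}{\Gamma(\kappa)},\qquad K(r)=\frac{r^\kappa}{\Gamma(1+\kappa)},\qquad \nu(r)=-k'(r),$$

and let $k(r)=0$ for $r\le0$. Integration by parts gives

$$\int_0^\infty\nu(r)\min(a,r)\,dr=K(a),\qquad \int_0^\infty\nu(r)(1-e^{-\mathrm i\xi r})\,dr=(\mathrm i\xi)^{1-\kappa}.\tag{2.1}$$

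**Definition 2.1.** ([2]) A map $R:Z_1\to Z_1$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if $2R-I$ is nonexpansive, or equivalently if

$$\|Rz-Rz'\|^2+\|(z-Rz)-(z'-Rz')\|^2\le\|z-z'\|^2,\qquad z,z'\in Z_1 .$$

**Definition 2.2.** ([1]) A solution of FIDHVI is a pair $(z,y)\in\mathcal IC(Q;Z_1)\times\mathcal IC(Q;Z_2)$ such that, for all $t\in Q$,

$$z(t)=z_0+\sum_{0<\tau_j<t}\Theta_j(z(\tau_j))+\int_0^tk(t-s)f(s,z(s),y(s))\,ds,\tag{2.2}$$

$$A(t,y(t))+N^*\partial J(t,Ny(t))\ni g(t,z(t)).\tag{2.3}$$

Let $0=s_0<s_1<\dots<s_{n+1}=t\le T$. We call $v:(0,t]\to Z_1$ *admissible* if it is absolutely continuous on each $(s_i,s_{i+1}]$, and we set $v=0$ on $(-\infty,0]$. Its distributional derivative $dv$ consists of $v'\,ds$ and the jumps $[v]_i$ at $s_0,\dots,s_n$. We write $\|\cdot\|_1$ for the $L^1(0,t)$ norm. By Fubini's theorem,

$$\mathcal Dv(s):=(k*dv)(s)=\int_0^\infty\nu(r)\big(v(s)-v(s-r)\big)\,dr\quad\text{a.e.}\tag{2.4}$$

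The last integral also defines $\mathcal D$ on bounded functions of locally bounded variation on $\mathbb R$.

**Lemma 2.1.** *Let $v$ be admissible with $\|v(s)\|\le1$ for all $s$.*

(i) *If $W$ is the total mass of $|dv|$, then $\|\mathcal Dv\|_1\le CW^{1-\kappa}$.*

(ii) *We have $\|\mathcal Dv\|_1\le c_\kappa\sum_{i=0}^n(s_{i+1}-s_i)^\kappa+C\|v'\|_1^{1-\kappa}$.*

(iii) *If $Z_1=\mathbb R$, $s_i=ih$ and $v=(-1)^i$ on $(s_i,s_{i+1}]$, then $\|\mathcal Dv\|_1\ge c_\kappa nh^\kappa$.*

**Proof.** (i) We have $\|v-v(\cdot-r)\|_1\le\min(2T,rW)$. Now use (2.4) and (2.1).

(ii) Let $\bar v=v(s_i^+)$ on $(s_i,s_{i+1}]$. Then $(v-\bar v)/2$ is bounded by $1$ and has variation at most $\|v'\|_1$. By (i), we may therefore assume that $v$ is a step function, with values $v_i$.

For $\lambda>0$ let $x_\lambda'=\lambda(v-x_\lambda)$ and $x_\lambda(0)=0$. Since $k(r)=\frac{\sin\pi\kappa}{\pi}\int_0^\infty\lambda^{-\kappa}e^{-\lambda r}d\lambda$, we have

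$$\mathcal Dv=\frac{\sin\pi\kappa}{\pi}\int_0^\infty\lambda^{-\kappa}(v-x_\lambda)\,d\lambda .$$

Put $q_i=e^{-\lambda(s_{i+1}-s_i)}$, $x_i=x_\lambda(s_i)$ and $d_i=\|v_i-x_i\|$. Integrating over each interval gives

$$\|\mathcal Dv\|_1\le\frac{\sin\pi\kappa}{\pi}\int_0^\infty\lambda^{-1-\kappa}\sum_{i=0}^n(1-q_i)d_i\,d\lambda .\tag{2.5}$$

Now $x_{i+1}=x_i+(1-q_i)(v_i-x_i)$, and $\langle x_i,v_i-x_i\rangle\le d_i-d_i^2$ because $\|v_i\|\le1$. Hence

$$(1-q_i)d_i+\frac{\|x_{i+1}\|^2-\|x_i\|^2}{2}\le(1-q_i)\Big(2d_i-\frac{1+q_i}2d_i^2\Big)\le2\,\frac{1-q_i}{1+q_i}.$$

Since $x_0=0$, the sum in (2.5) is at most $2\sum_i\tanh(\lambda(s_{i+1}-s_i)/2)$. It remains to note that

$$\frac{2\sin\pi\kappa}{\pi}\int_0^\infty\lambda^{-1-\kappa}\tanh\frac\lambda2\,d\lambda=c_\kappa .\tag{2.6}$$

This is the case $s=-\kappa$ of the classical formula

$$\int_0^\infty\lambda^{s-1}\Big(\frac1{e^\lambda+1}-\frac12\Big)d\lambda=\Gamma(s)(1-2^{1-s})\zeta(s),\qquad -1<s<0.$$

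(iii) Here $v-x_\lambda$ has the sign of $v$ for every $\lambda$, so (2.5) is an equality. With $q=e^{-\lambda h}$ we have $d_0=1$ and $d_{i+1}=2-qd_i$. Thus

$$d_i=\frac{2-(1-q)(-q)^i}{1+q},\qquad \sum_{i=0}^nd_i\ge\frac{2n}{1+q},$$

and (2.6) gives the claim. $\square$

**Lemma 2.2.** *Let $v$ be admissible with $\|v(s)\|\le1$ for all $s$, and let $s_{i+1}-s_i\ge h>0$ for $1\le i<n$. Put $\mathcal E=\sum_{i=1}^n\|[v]_i\|^2$. Then, for every $\omega>0$,*

$$\|\mathcal Dv\|_1\le\frac{1+\kappa}2T\omega^{1-\kappa}+\frac{(1-\kappa)\mathcal E}{2h\omega^{1+\kappa}}+C\omega^{-\kappa}(1+\|v'\|_1)+Ch^\kappa\sqrt{n\mathcal E}.$$

**Proof.** Extend $v$ by zero beyond $t$, which does not change $\mathcal Dv$ on $(0,t)$. Let $\theta(s)=\frac\lambda2e^{-\lambda|s|}$ with $\lambda^2=\kappa\omega^2/(1-\kappa)$, and let $k_1=k-\theta*k$. Since $\|k-k(\cdot-r)\|_{L^1(\mathbb R)}=2K(|r|)$,

$$\|k_1\|_{L^1(\mathbb R)}\le C\omega^{-\kappa},\qquad \|k_1-k_1(\cdot-r)\|_{L^1(\mathbb R)}\le4K(|r|).\tag{2.7}$$

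Spread the interior jumps by setting $\psi=h^{-1}\sum_{i=1}^n[v]_i\mathbf 1_{(s_i,s_i+h)}$. Then $\|\psi\|_{L^2}^2=\mathcal E/h$. Write

$$\mathcal Dv=X+k_1*(dv-\psi\,ds),\qquad X=\theta*\mathcal Dv+k_1*\psi .$$

By (2.7), the term $k_1*(dv-\psi\,ds)$ has $L^1$ norm at most

$$C\omega^{-\kappa}(2+\|v'\|_1)+4K(h)\sqrt{n\mathcal E}.$$

For $X$, we use (2.1), the Cauchy–Schwarz inequality and the bound $\kappa\omega^2+(1-\kappa)\xi^2\ge\omega^{2\kappa}|\xi|^{2-2\kappa}$:

$$\|\hat X(\xi)\|\le|\xi|^{1-\kappa}\frac{\kappa\omega^2\|\hat v\|+(1-\kappa)|\xi|\,\|\hat\psi\|}{\kappa\omega^2+(1-\kappa)\xi^2}\le\omega^{-\kappa}\big(\kappa\omega^2\|\hat v\|^2+(1-\kappa)\|\hat\psi\|^2\big)^{1/2}.$$

Plancherel's theorem now gives

$$\|X\|_1\le\sqrt T\,\|X\|_{L^2}\le T\omega^{1-\kappa}\Big(\kappa+\frac{(1-\kappa)\mathcal E}{hT\omega^2}\Big)^{1/2}.$$

The inequality $\sqrt x\le(1+x)/2$ completes the proof. $\square$

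Next let $B:Q\to\mathcal L(Z_1)$ and $\eta:Q\to Z_1$ be bounded and strongly measurable, and let $S_j\in\mathcal L(Z_1)$. Consider the linear equation

$$w(t)=w_0+\sum_{0<\tau_j<t}(S_j-I)w(\tau_j)+\int_0^tk(t-s)\big(B(s)w(s)+\eta(s)\big)ds.\tag{2.8}$$

Fix $t\in(\tau_n,\tau_{n+1}]$ and a unit vector $p_0$. Put $s_0=0$ and $s_i=t-\tau_{n+1-i}$ for $1\le i\le n+1$. The adjoint problem is

$$p'(s)=B(t-s)^*\mathcal Dp(s),\qquad p(0^+)=p_0,\qquad p(s_i^+)=S_{n+1-i}^*\,p(s_i)\quad(1\le i\le n).\tag{2.9}$$

**Lemma 2.3.** *Problem (2.9) has a unique admissible solution. Every solution $w\in\mathcal IC(Q;Z_1)$ of (2.8) satisfies*

$$\langle w(t),p_0\rangle=\langle w_0,p(t)\rangle+\int_0^t\langle\eta(t-s),\mathcal Dp(s)\rangle\,ds.\tag{2.10}$$

**Proof.** On each interval in turn, (2.9) is a linear Volterra equation for $p'$ with an integrable forcing term. Its Neumann series converges in $L^1$.

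Write $w=c+u$, where $u$ is the continuous integral term in (2.8) and $c$ is a step function. Let $\mathcal J$ be the integral in (2.10). Fubini's theorem and (2.9) give

$$\int_{[0,t)}\langle u(t-s),dp(s)\rangle=\int_0^t\langle(Bw+\eta)(t-s),\mathcal Dp(s)\rangle ds=\int_0^t\langle w(t-s),p'(s)\rangle ds+\mathcal J .$$

Let $c_i$ be the value of $c(t-s)$ on $(s_i,s_{i+1})$. Cancelling $\int_0^t\langle u(t-s),p'(s)\rangle ds$, we get

$$\langle u(t),p_0\rangle+\sum_{i=1}^n\langle u(t-s_i),[p]_i\rangle=\sum_{i=0}^n\langle c_i,p(s_{i+1})-p(s_i^+)\rangle+\mathcal J .$$

After rearrangement this reads

$$\langle w(t),p_0\rangle=\langle w_0,p(t)\rangle+\mathcal J+\sum_{i=1}^n\Big(\langle w(\tau_{n+1-i}^+),p(s_i)\rangle-\langle w(\tau_{n+1-i}),p(s_i^+)\rangle\Big).$$

Each term of the sum vanishes by the jump conditions. $\square$

## 3. Stability estimates

We work under the following assumptions.

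- **(Hf)** $f:Q\times Z_1\times Z_2\to Z_1$ is continuous in $t$, and there is $M_1>0$ with
$$\|f(t,z,y)-f(t,z',y')\|\le M_1(\|z-z'\|+\|y-y'\|).$$
- **(Hg)** $g:Q\times Z_1\to Z_2^*$ is continuous in $t$ and Lipschitz in $z$ with constant $m_g>0$.
- **(HA)** $A:Q\times Z_2\to Z_2^*$ is continuous in $t$. Each $A(t,\cdot)$ is bounded, demicontinuous and strongly monotone with constant $m_A$.
- **(HN)** $N\in\mathcal L(Z_2,Y)$ is compact.
- **(HJ)** $J:Q\times Y\to\mathbb R$ is continuous in $t$ and locally Lipschitz in $x$. There are $m_J,c_J\ge0$ such that $\|\partial J(t,x)\|\le m_J(1+\|x\|)$ and
$$\langle\theta-\theta',x-x'\rangle\ge-c_J\|x-x'\|^2,\qquad\theta\in\partial J(t,x),\ \theta'\in\partial J(t,x').$$
- **(HO)** $\mu:=m_A-c_J\|N\|^2>0$.
- **(HJ\*)** The perturbed functional $\tilde J$ satisfies (HJ) and (HO) with its own constants. For all $(t,y)$, every element of $N^*\partial\tilde J(t,Ny)$ is within distance $V$ of $N^*\partial J(t,Ny)$.

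For the impulses we assume one of the following.

- **(HI$_0$)** Every $R_j$ is nonexpansive.
- **(HI$_1$)** Every $R_j$ is firmly nonexpansive.

Unlike [1], we need no bound on $f$ and no smallness of $T$. A tilde marks the objects associated with $(\tilde z_0,\tilde J)$. Put

$$L=M_1\Big(1+\frac{m_g}\mu\Big),\qquad \Xi=\sum_{j=0}^m(\tau_{j+1}-\tau_j)^\kappa,\tag{3.1}$$

so that $T^\kappa\le\Xi\le T^\kappa(m+1)^{1-\kappa}$.

The first lemma is essentially [1, Lemma 3.1 and Theorem 3.1]. We include a proof because our assumptions differ.

**Lemma 3.1.** *The inclusion $A(t,y)+N^*\partial J(t,Ny)\ni g(t,z)$ has a unique solution $y=\Phi(t,z)$. The map $\Phi$ is continuous, and*

$$\mu\|\tilde\Phi(t,\tilde z)-\Phi(t,z)\|\le m_g\|\tilde z-z\|+V.\tag{3.2}$$

*The map $F(t,z)=f(t,z,\Phi(t,z))$ is $L$-Lipschitz in $z$, and $\|\tilde F-F\|\le M_1V/\mu$. Moreover, FIDHVI has a unique solution.*

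**Proof.** The operator $A(t,\cdot)+N^*\partial J(t,N\cdot)$ is bounded and pseudomonotone (see [1, Lemma 2.1]). It is strongly monotone with constant $\mu$, and hence coercive. A bounded, coercive, pseudomonotone operator on a reflexive space is surjective [16]. The inverse is therefore single valued, everywhere defined and $\mu^{-1}$-Lipschitz. Together with (HJ\*), this gives (3.2) and the bounds on $F$.

For continuity in $t$, fix $z$ and put $y_t=\Phi(t,z)$. These points form a bounded set, so the points $Ny_t$ lie in a compact set $\mathcal C$. Integrating the inequality in (HJ) along a segment gives

$$J(t,x')-J(t,x)\ge\langle\theta,x'-x\rangle-\tfrac{c_J}2\|x'-x\|^2,\qquad\theta\in\partial J(t,x).$$

Using this at times $t$ and $s$, we obtain

$$\mu\|y_t-y_s\|^2\le\big(\|g(t,z)-g(s,z)\|+\|A(t,y_s)-A(s,y_s)\|\big)\|y_t-y_s\|+2\sup_{\mathcal C}|J(t,\cdot)-J(s,\cdot)|.$$

The right side tends to zero as $t\to s$, since the functions $J(t,\cdot)$ are equi-Lipschitz on $\mathcal C$.

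Finally, (2.2) is now a Volterra equation with a continuous nonlinearity that is Lipschitz in $z$. Picard iteration solves it uniquely on each interval in turn. $\square$

For $i=0,1$, let $H_i$ be the least constant for which (1.1) holds for all spaces and data satisfying the assumptions above with (HI$_i$). Here $\kappa,T,M_1,m_g,\mu$ and the times $\tau_j$ are prescribed.

We estimate $H_i$ by dividing the adjoint solution by its running maximum. For the solution $p$ of (2.9), set

$$P(s)=\sup_{(0,s]}\|p\|,\qquad v=\frac pP,\qquad \ell=\log P(t),\qquad G=L\int_0^t\frac{\|\mathcal Dp\|}{P}\,ds,$$

with $P=1$ on $(-\infty,0]$. As before, $\mathcal E=\sum_{i=1}^n\|[v]_i\|^2$.

**Lemma 3.2.** *Suppose that $\|B(s)\|\le L$ and $\|S_j\|\le1$. Then $v$ is admissible and*

$$\ell\le G,\qquad\|v'\|_1\le2G,\qquad\big|G-L\|\mathcal Dv\|_1\big|\le C\ell^{1-\kappa}.\tag{3.3}$$

*If the $S_j$ are firmly nonexpansive, then also*

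$$\ell+\tfrac12\mathcal E\le G+\tfrac12.\tag{3.4}$$

**Proof.** The jumps do not increase $\|p\|$. Hence $P$ is absolutely continuous and $0\le P'\le\|p'\|\le L\|\mathcal Dp\|$. This gives the first two inequalities in (3.3).

By (2.4),

$$\frac{\mathcal Dp(s)}{P(s)}-\mathcal Dv(s)=\int_0^\infty\nu(r)\,v(s-r)\Big(1-\frac{P(s-r)}{P(s)}\Big)dr .$$

The bracket lies between $0$ and $\min\{1,\log P(s)-\log P(s-r)\}$. Its integral over $0<s<t$ is therefore at most $\min(T,r\ell)$. The third inequality follows from (2.1).

For (3.4), note that $P'=0$ almost everywhere on $\{\|v\|<1\}$. Between jumps we thus have

$$\tfrac12(\|v\|^2)'\le L\|\mathcal Dp\|/P-P'/P .$$

Since $\|2S_j^*-I\|=\|2S_j-I\|\le1$, the adjoints are firmly nonexpansive. Hence

$$\|v(s_i^+)\|^2\le\|v(s_i)\|^2-\|[v]_i\|^2.$$

Integrating and summing proves (3.4). $\square$

**Theorem 3.1.** *For all $m\ge1$ and all impulse times,*

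$$\log H_0\le c_\kappa L\,\Xi+C\,\Xi^{1-\kappa},\qquad \log H_1\le Cm^\beta .$$

*For equally spaced times, $\log H_1\le(1+o(1))\Lambda_1(m)$ as $m\to\infty$.*

**Proof.** We first put $w=\tilde z-z$ in the form (2.8). If $\|b\|\le c\|a\|$, the operator $x\mapsto\langle x,a\rangle b/\|a\|^2$ has norm at most $c$ and maps $a$ to $b$. (Take zero if $a=0$.) This gives a strongly measurable $B$ with $\|B\|\le L$ and $Bw=F(\cdot,\tilde z)-F(\cdot,z)$. It also gives $S_j$ with $\|S_j\|\le1$ and $S_jw(\tau_j)=w(\tau_j^+)$.

Under (HI$_1$) we take instead $S_j=(I+S_j')/2$, where $\|S_j'\|\le1$ and $S_j'w(\tau_j)=2w(\tau_j^+)-w(\tau_j)$. These $S_j$ are firmly nonexpansive.

In both cases (2.8) holds with $\eta=\tilde F(\cdot,\tilde z)-F(\cdot,\tilde z)$. Lemma 2.3 yields

$$|\langle w(t),p_0\rangle|\le e^\ell\big(\|w_0\|+CGV\big).\tag{3.5}$$

It remains to bound $\ell$ and $G$ uniformly in $t$ and $p_0$.

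Under (HI$_0$), Lemma 2.1(ii) and (3.3) give $G\le c_\kappa L\Xi+CG^{1-\kappa}$. Hence $G\le C\Xi$, and then

$$\ell\le G\le c_\kappa L\Xi+C\Xi^{1-\kappa}.\tag{3.6}$$

With (3.5), this proves the first bound.

Under (HI$_1$), put $X=1+2G$. Then $\mathcal E\le X$ by (3.4), so the mass of $|dv|$ is at most $X+\sqrt{mX}$. Lemma 2.1(i) and (3.3) give

$$X\le C\big(X+\sqrt{mX}\big)^{1-\kappa}.$$

Therefore $X\le Cm^\beta$, which proves the second bound.

Finally, let the spacing be $h=T/(m+1)$ and choose $\omega^{1+\kappa}=(1-\kappa)L/h$. Insert Lemma 2.2 into (3.3) and (3.4). With this choice of $\omega$ the terms $\mathcal E/2$ cancel, and we obtain

$$\ell\le\frac{1+\kappa}2LT\omega^{1-\kappa}+C\big(m^{\beta(1-\kappa)}+\omega^{-\kappa}m^\beta+m^{(1+\beta)/2-\kappa}\big).$$

The first term equals $\Lambda_1(m+1)$. The others are $o(m^\beta)$, since $\omega\to\infty$ and $(1+\beta)/2-\kappa=\beta-\kappa^2/(1+\kappa)$. Now use (3.5) and $G\le Cm^\beta$. $\square$

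**Remark 3.1.** If all $R_j$ have Lipschitz constant at most $q<1$, then (1.1) holds with $H$ independent of $m$. Indeed, we may take $\|S_j\|\le q$, so that

$$\|[v]_i\|\le\frac{1+q}{1-q}\big(\|v(s_i)\|-\|v(s_i^+)\|\big),\qquad 1\le i\le n.$$

The mass of $|dv|$ is then at most $C_q(1+G)$. Lemma 2.1(i) and (3.3) give $G\le C_q(1+G)^{1-\kappa}$, so $G$ is bounded.

## 4. Optimality and a convergence result

We begin with projections onto a moving line. Each projection loses a little length, while the memory term produces a gain as the line turns. The next lemma balances the two effects.

**Lemma 4.1.** *Let $u:\mathbb R\to\mathbb R^2$ be smooth and $2\pi$-periodic, with $\|u\|=1$. Let $\mathcal B$ be a continuous $2\pi$-periodic matrix function. Suppose that*

$$a=\frac1{2\pi}\int_0^{2\pi}\langle\mathcal Bu,\mathcal Du\rangle\,ds>0,\qquad\text{and put}\quad b=\frac1{2\pi}\int_0^{2\pi}\|u'\|^2ds .$$

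*Let $h=T/(m+1)$, $\tau_j=jh$ and $\omega^{1+\kappa}=(1-\kappa)a/(bh)$. In (2.9) take $t=T$, $p_0=u(0)$ and $B(T-s)=\mathcal B(\omega s)$, and let $S_j$ be the orthogonal projection onto $\mathbb R\,u(\omega(T-\tau_j))$. Then, as $m\to\infty$,*

$$\log\|p(T)\|\ge(1+o(1))\,\frac{1+\kappa}2\,aT\omega^{1-\kappa}.$$

**Proof.** In this proof constants may also depend on $u$ and $\mathcal B$. Put

$$\gamma=\omega^{1-\kappa},\qquad\alpha=\omega h,\qquad c=(1+\kappa)a/2.$$

Then $\gamma\to\infty$, $\alpha\to0$ and $b\alpha^2=(1-\kappa)a\gamma h$.

Let $s_i=ih$, $u_i=u(i\alpha)$ and $U=u_i$ on $(s_i,s_{i+1}]$, for all $i\in\mathbb Z$. Set $\rho_0=1$ and $\rho_i=\langle p(s_i),u_i\rangle$ for $1\le i\le m+1$. On $(0,T]$ we can write $p=\rho U+\chi$, where $\rho=\rho_i$ and $\chi(s)=\int_{s_i}^sp'$ on $(s_i,s_{i+1}]$. Moreover,

$$\rho_{i+1}-\rho_i=-\tfrac12\|u_{i+1}-u_i\|^2\rho_i+\int_{s_i}^{s_{i+1}}\langle p',u_{i+1}\rangle\,ds .\tag{4.1}$$

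We put $\rho(T^+)=\rho_{m+1}$.

For large $m$, divide $(0,T]$ into windows $I=(\sigma,\sigma+\Delta]$ with endpoints on the grid and $1\le\gamma\Delta\le3$.

*Claim.* If $\rho(\sigma^+)>0$ and $\|p\|\le2\rho(\sigma^+)$ on $(0,\sigma]$, then

$$\frac{\rho(s^+)}{\rho(\sigma^+)}=e^{c\gamma(s-\sigma)}+o(1),\qquad\frac{\chi(s)}{\rho(\sigma^+)}=o(1),\qquad s\in I,\tag{4.2}$$

uniformly in $s$ and in the window.

The hypothesis of the claim holds for the first window. For large $m$, (4.2) passes it on to the next window. There are at most $\gamma T$ windows, so $\log\rho_{m+1}=c\gamma T+o(\gamma)$. Since $\|p(T)\|\ge\rho_{m+1}$, the lemma follows from the claim.

To prove the claim, normalize $p$ so that $\rho(\sigma^+)=1$.

*Step 1.* The function $d=U-u(\omega\,\cdot)$ is bounded by $C\alpha$. Its variation on any interval of length $\Delta$ is at most $C\omega\Delta$. Hence

$$\int_I\|d(s)-d(s-r)\|\,ds\le C\omega\Delta\min(h,r).$$

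By (2.1) and scaling,

$$\int_I\|\mathcal DU(s)-\gamma(\mathcal Du)(\omega s)\|\,ds\le C\omega\Delta h^\kappa\le C\alpha^\kappa .\tag{4.3}$$

In particular, $\int_I\|\mathcal DU\|\,ds\le C$.

*Step 2.* Let $X(s)=1+\int_\sigma^s\|p'\|$. On $(\sigma,s]$, the functions $p$, $\rho$ and $\chi$ are bounded by $X(s)$. There $\chi$ has variation at most $2X(s)$. By (4.1) and $\alpha^2\Delta/h\le C$, the variation of $\rho$ is at most $CX(s)$.

Apply (2.4) to the two terms of $\mathcal R=\mathcal Dp-\rho\,\mathcal DU$. For $r<s-\sigma$, the factor multiplying $\nu(r)$ is

$$\chi(s)-\chi(s-r)+\big(\rho(s)-\rho(s-r)\big)U(s-r).$$

For $r>s-\sigma$, the factor has norm at most $CX(s)$, by the hypothesis of the claim. Consequently,

$$\int_\sigma^s\|\mathcal R\|\le CX(s)\Big(\int_0^\Delta r\nu(r)\,dr+K(\Delta)\Big)\le C\Delta^\kappa X(s).\tag{4.4}$$

Equation (2.9) now gives

$$X(s)\le1+C\int_\sigma^sX\,\|\mathcal DU\|+C\Delta^\kappa X(s).$$

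As $\Delta\to0$, the ordinary Gronwall inequality yields $X\le C$ on $I$.

*Step 3.* By (4.3) and (4.4),

$$\mathcal Dp=\gamma\rho\,(\mathcal Du)(\omega\,\cdot)+o(1)\quad\text{in }L^1(I).$$

Thus $\|\chi\|\le C\gamma h+o(1)=o(1)$.

For $s\in(s_i,s_{i+1}]$ we have $u_{i+1}=u(\omega s)+O(\alpha)$ and $\|u_{i+1}-u_i\|^2=\alpha^2\|u'(\omega s)\|^2+O(\alpha^3)$. Summing (4.1), we find

$$\rho(s^+)=1+\gamma\int_\sigma^s\Psi(\omega r)\rho(r)\,dr+o(1),\qquad\Psi=\langle\mathcal Bu,\mathcal Du\rangle-\frac{(1-\kappa)a}{2b}\|u'\|^2 .$$

The function $\Psi$ is periodic with mean $c$, so $\Psi-c$ has a bounded primitive. The supremum and variation of $\rho$ on $I$ are bounded by $C$. Integration by parts therefore shows that replacing $\Psi$ by $c$ causes an error $O(\gamma/\omega)=o(1)$. Gronwall's inequality then gives (4.2). $\square$

**Theorem 4.1.** (i) *For all impulse times,*

$$\frac{L\,\Xi}{\Gamma(1+\kappa)}-C\,\Xi^{1-\kappa}\le\log H_0\le c_\kappa L\,\Xi+C\,\Xi^{1-\kappa}.$$

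(ii) *For equally spaced times, (1.2) and (1.3) hold. They remain true if only $z_0$, or only $J$, is perturbed in the definition of $H_0$ and $H_1$.*

**Proof.** The upper bounds are in Theorem 3.1. For the lower bounds take $Z_1=Z_2=Y=\mathbb R^d$ with $d\le2$, and

$$N=I,\quad J=0,\quad A(t,y)=\mu y,\quad g(t,z)=m_gz,\quad f(t,z,y)=M_1O(z+y),\quad R_j=S_j,$$

where $O$ is an orthogonal matrix. Let $\tilde J(t,y)=-\langle\xi(t),y\rangle$, with $\xi$ continuous and $\|\xi\|\le V$. Then $w=\tilde z-z$ solves (2.8) with $B=LO$ and $\eta=M_1O\xi/\mu$.

By (2.10), perturbing only $z_0$ shows that $H\ge\|p(T)\|$. Perturbing only $J$ and taking the supremum over $\xi$ shows that

$$H\ge\frac{M_1}\mu\|\mathcal Dp\|_1=\frac{M_1}{\mu L}\|p'\|_1\ge\frac{M_1}{\mu L}\big(\|p(T)\|-1\big).$$

It therefore suffices to bound $\|p(T)\|$ from below.

*Nonexpansive impulses.* Take $d=1$, $O=1$, $p_0=1$ and $S_j\in\{-1,1\}$. Let $\varepsilon$ be the step function with values $\varepsilon_0=1$ and $\varepsilon_i=S_{m+1-i}\,\varepsilon_{i-1}$. We show that the continuous function $\varepsilon p$ is nondecreasing.

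Suppose this holds up to $s_i$. Let $\bar p$ equal $p$ up to $s_i$, and $p(s_i^+)$ afterwards. On $(s_i,s_{i+1})$,

$$\varepsilon_ip'(s)=L\varepsilon_i\mathcal D\bar p(s)+L\int_{s_i}^sk(s-r)\,\varepsilon_ip'(r)\,dr .$$

The first term on the right is nonnegative by (2.4). The Neumann series then gives $\varepsilon_ip'\ge0$, which completes the induction.

Thus $P=|p|$, $v=\varepsilon$ and $\ell=G$. By (3.3) and (3.6),

$$\log|p(T)|\ge L\|\mathcal D\varepsilon\|_1-C\,\Xi^{1-\kappa}.$$

For equally spaced times, take $S_j=-1$ for all $j$. Lemma 2.1(iii) then gives (1.2).

For general times, choose $\varepsilon_1,\dots,\varepsilon_m$ as independent symmetric random signs. By (2.4), the expectation of $\varepsilon(s)\mathcal D\varepsilon(s)$ on $(s_i,s_{i+1})$ is $k(s-s_i)$. Some choice of signs therefore satisfies $\|\mathcal D\varepsilon\|_1\ge\Xi/\Gamma(1+\kappa)$. This proves (i).

*Firmly nonexpansive impulses.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\vartheta=(1-\kappa)\pi/2$. Take $O=e^{\mathrm i\vartheta}$ and $u(s)=e^{\mathrm is}$. By (2.1), $\mathcal Du=e^{\mathrm i\vartheta}u$. Lemma 4.1 applies with $\mathcal B=LO$, $a=L$ and $b=1$. It gives $\log\|p(T)\|\ge(1+o(1))\Lambda_1(m)$. $\square$

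**Remark 4.1.** The constants $M_1,m_g,\mu,T$ are arbitrary. The examples are linear, so they can be scaled down and $f$ truncated outside a ball. The lower bounds thus persist under the boundedness and smallness assumptions of [1].

Since $\Xi\le T^\kappa(m+1)^{1-\kappa}$, equal spacing is asymptotically the worst placement for $H_0$. For $H_1$, Theorems 3.1 and 4.1 give the order $m^\beta$ of the worst placement, but we have found the leading constant only for equal spacing.

**Corollary 4.1.** *Fix $i\in\{0,1\}$ and $\kappa,T,M_1,m_g,\mu$. For each $\delta>0$, consider FIDHVI with $m_\delta$ equally spaced impulses satisfying (HI$_i$), and a perturbation of $J$ of size $V(\delta)>0$. Suppose that $m_\delta\to\infty$ and $V(\delta)\to0$ as $\delta\to0$, and put*

$$\varrho=\limsup_{\delta\to0}\frac{\Lambda_i(m_\delta)}{\log(1/V(\delta))}.$$

*If $\varrho<1$, then $\tilde z-z$ and $\tilde y-y$ tend to zero uniformly on $Q$. If $\varrho>1$, the data can be chosen so that $\sup_Q\|\tilde z-z\|$ is unbounded as $\delta\to0$.*

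**Proof.** The first assertion follows from Theorem 4.1(ii) and (3.2). For the second, use the linear examples above with $\tilde z_0=z_0$ and $V=V(\delta)$. $\square$

## 5. An application

### 5.1. A stability estimate for the contact problem

We take the contact model of [1, Section 5] with a Tresca friction term. An elastic body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, where $d=2,3$. It is clamped on a boundary part $\Sigma_1$ of positive measure, loaded by a traction $z$ on $\Sigma_2$, and in contact on $\Sigma_3$. Let

$$Z_1=L^2(\Sigma_2;\mathbb R^d),\qquad Z_2=\{y\in H^1(\Omega;\mathbb R^d):y|_{\Sigma_1}=0\},\qquad Y=L^2(\Sigma_3;\mathbb R^d).$$

Let $A$ be a bounded coercive linear elasticity operator, and let $N$ be the trace on $\Sigma_3$. Put

$$\langle g(t,z),y\rangle=\int_\Omega f_0(t)\cdot y+\int_{\Sigma_2}z\cdot y,\qquad J(x)=J_0(x)+\int_{\Sigma_3}\varphi\,|x_{\rm tan}| .$$

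Here $f_0\in C(Q;L^2(\Omega;\mathbb R^d))$, and $0\le\varphi\in L^2(\Sigma_3)$ is the friction bound. The possibly nonconvex contact potential $J_0$ satisfies (HJ) and (HO), and the traction law $f$ satisfies (Hf). At each of the $m\ge1$ impulse times, the traction is projected pointwise onto a closed ball centred at zero.

**Theorem 5.1.** *This contact problem has a unique solution. If $(z_0,\varphi)$ is replaced by $(\tilde z_0,\tilde\varphi)$, then for arbitrary impulse times*

$$\sup_Q\big(\|\tilde z-z\|+\|\tilde y-y\|\big)\le e^{Cm^\beta}\big(\|\tilde z_0-z_0\|+\|N\|\,\|\tilde\varphi-\varphi\|_{L^2(\Sigma_3)}\big).$$

**Proof.** The trace is compact, and the impulses are metric projections in $Z_1$, so (HN) and (HI$_1$) hold. The friction term is convex and Lipschitz, and $J_0+\frac{c_J}2\|\cdot\|^2$ is convex. Hence $\partial J(x)$ consists of the sums $\theta_0+\varphi\theta$, where $\theta_0\in\partial J_0(x)$ and $\theta$ is a measurable pointwise subgradient of $|x_{\rm tan}|$.

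This gives (HJ) and (HO). Since $|\theta|\le1$, it also gives (HJ\*) with $V=\|N\|\,\|\tilde\varphi-\varphi\|_{L^2(\Sigma_3)}$. Now apply Lemma 3.1 and Theorem 3.1. $\square$

### 5.2. An instability result for the contact problem

The examples of Section 4 have an expanding vector field. We now show that the rate $m^\beta$ also occurs when the field is dissipative.

Consider a single contact point in the plane $\mathbb C$, attached to a unit spring and subject to Tresca friction with bound $\varphi\ge0$. Its displacement $y$ should follow the target $e(t)=e^{\mathrm i\omega(T-t)}$. The load is the force $(1+\varphi)e(t)$, which achieves this exactly, plus a correction $z$ driven by the tracking error:

$$
\begin{cases}
{}^CD_0^\kappa z(t)=e(t)-y(t),\qquad z(0)=z_0,\\
z(\tau_j^+)=\Pi_jz(\tau_j^-),\qquad j=1,\dots,m,\\
y(t)+\varphi\,\partial|\cdot|(y(t))\ni z(t)+(1+\varphi)e(t).
\end{cases}\tag{5.1}
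$$

Each $\Pi_j$ is the orthogonal projection onto a line through the origin. For $z_0=0$ the solution is $(z,y)=(0,e)$.

**Theorem 5.2.** (a) *If $\varphi=0$, or $m=0$, or the order $\kappa$ is replaced by $1$, then every solution of (5.1) satisfies $|z(t)|\le|z_0|$ on $Q$.*

(b) *Let $0<\kappa<1$ and $\varphi>0$. There is $c=c(\kappa,T,\varphi)>0$ with the following property. For all large $m$ and equally spaced times, one can choose $\omega$ and the $\Pi_j$ so that*

$$|z(T)|\ge e^{cm^\beta}|z_0|$$

*for some arbitrarily small $z_0\ne0$. On the other hand, $\sup_Q|z|\le e^{Cm^\beta}|z_0|$ for all $m\ge1$ and all choices of the times, $\omega$, $\Pi_j$ and $z_0$.*

**Proof.** Let $\mathcal P_\varphi$ be the projection onto the closed disc of radius $\varphi$. Eliminating $y$ gives

$$F(t,z)=-z+q(t,z),\qquad q(t,z)=\mathcal P_\varphi\big(z+(1+\varphi)e(t)\big)-\varphi e(t).$$

The map $q(t,\cdot)$ is nonexpansive and vanishes at zero, so $|q(t,z)|\le|z|$.

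(a) For order one, $\langle F(t,z),z\rangle\le0$ and the jumps do not increase $|z|$.

Let $m=0$, and put $\mathcal M(t)=E_\kappa(-t^\kappa)$, where $E_\kappa$ is the Mittag-Leffler function. The function $\mathcal M$ is positive and decreasing, and the variation of constants formula [17] reads

$$z(t)=\mathcal M(t)z_0-\int_0^t\mathcal M'(t-s)\,q(s,z(s))\,ds .$$

At a maximum point $t$ of $|z|$, this gives $|z(t)|\le\mathcal M(t)|z_0|+(1-\mathcal M(t))|z(t)|$. Hence $|z(t)|\le|z_0|$.

Let $\varphi=0$. Then (2.8) holds for $z$ with $B=-I$ and $\eta=0$, so $p'=-\mathcal Dp$. We have

$$2\langle p(s),p(s)-p(s-r)\rangle\ge|p(s)|^2-|p(s-r)|^2,$$

and the right side has a nonnegative integral over $(0,t)$. By (2.4), $\int_0^t\langle p,\mathcal Dp\rangle\,ds\ge0$. The jumps do not increase $|p|$, so $|p(t)|\le1$. The claim follows from (2.10).

(b) The upper bound is Theorem 3.1 with $M_1=m_g=\mu=1$. For the lower bound, note that $F(t,z)=\mathcal B(\omega(T-t))z+O(|z|^2)$ near zero, uniformly in $t$, where

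$$\mathcal B(s)x=-\frac{x+\varphi\langle x,e^{\mathrm is}\rangle e^{\mathrm is}}{1+\varphi}.$$

Take $u(s)=\exp(-\mathrm i\epsilon\sin(2s-\vartheta))$, with $\vartheta=(1-\kappa)\pi/2$. The operator $\mathcal D$ is bounded from periodic $C^1$ functions to continuous functions. By (2.1), therefore,

$$u=1+O(\epsilon),\qquad\mathcal Du=-\mathrm i\,2^{1-\kappa}\epsilon\sin2s+O(\epsilon^2).$$

Since $\langle\mathcal B(s)1,\mathrm i\rangle=-\varphi\sin2s/(2(1+\varphi))$, the number $a$ in Lemma 4.1 is

$$a=\frac{\varphi\,\epsilon}{2^{1+\kappa}(1+\varphi)}+O(\epsilon^2).$$

Fix $\epsilon>0$ so small that $a>0$, and choose $\omega$ and $\Pi_j=S_j$ as in Lemma 4.1. There is then $c>0$ such that $|p(T)|\ge2e^{cm^\beta}$ for all large $m$.

Fix such an $m$ and let $z_0=\delta\,p(T)/|p(T)|$. The upper bound gives $\sup_Q|z|=O(\delta)$ as $\delta\downarrow0$. Thus $z$ solves (2.8) with $\eta=O(\delta^2)$, and (2.10) yields

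$$|z(T)|\ge\delta|p(T)|-O(\delta^2)\ge e^{cm^\beta}|z_0|$$

for all sufficiently small $\delta$. $\square$
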